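# Sensor Memory and Minimum-Information Estimation of Continuous-Time Gauss–Markov Processes under Higher-Moment Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much information a sensor must extract from a continuous-time vector Gauss–Markov process, driven by nonsingular noise, to keep the $L^p$ estimation error below a given level. For $p=2$, Tanaka, Skoglund and Ugrinovskii designed the best linear memoryless sensor and asked whether other mechanisms can do better. We determine how much better they can do for large $p$, up to constants depending on the source and the error level. Their sensors need a mutual information rate of order $p$. Among all sensors that see the last $m\le 1/2$ seconds of the source and have temporally independent noise, the least rate is of order $\min\{p^{1/2},(m^{-1}\log m^{-1})^{1/4}\}$, up to an additive constant. The lower bound holds even for noncausal estimators. For scalar stable or Wiener sources, we also show that time-invariant nonlinear Gaussian and Poisson sensors need a rate of order $p$.

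## I. Introduction

We consider a continuous-time vector Gauss–Markov process (the *source*) that is observed through a *sensor* and estimated in real time. The estimation error is traded against the mutual information rate between the source and the sensor output. Tanaka, Skoglund and Ugrinovskii [1] computed this trade-off by semidefinite programming, for the mean-square error (MSE) and linear memoryless Gaussian sensors. They asked whether nonlinear or non-Gaussian sensors improve it, and conjectured that they do not. We ask the same question for the $p$-th moment of the error. The case $p=2$ is their criterion, large $p$ penalizes rare large errors, and $p=\infty$ is a hard error bound.

Earlier work on the MSE favors the simple sensor of [1]. In discrete time, Tanaka et al. [2] showed that a linear memoryless sensor and a Kalman filter are optimal among all causal mechanisms. The feedback used by Stavrou et al. [3] is therefore not needed. In continuous time, Tanaka et al. [4] studied time-varying linear gains. For stable sources with nonsingular noise, Cuvelier et al. [5] showed that such gains do not improve the infinite-horizon trade-off of [1], and derived from it a converse for sampled causal codes.

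Stricter error criteria have been met by encoders with memory. The threshold code of Guo and Kostina [6] tracks a Wiener process with bounded error, but its timing information is not charged. Dereich and Scheutzow [7] obtained the entropy asymptotics of noncausal coding in the supremum norm. Sahai and Mitter [8] related error moments to the reliability of a given channel. We know of no earlier bound that quantifies the information cost of limited sensor memory under such criteria.

For a fixed source with nonsingular noise and a fixed error level, we obtain the following orders for one plus the least information rate. The first row follows directly from [1], and the others are our results.

| Class of sensors | Order |
|---|---|
| Linear, time-invariant, memoryless | $p$ |
| Nonlinear Gaussian or Poisson, time-invariant, memoryless (scalar stable or Wiener source) | $p$ |
| All memoryless sensors | $p^{1/2}$ |
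| All sensors with memory $m\le1/2$ | $\min\{p^{1/2},(m^{-1}\log m^{-1})^{1/4}\}$ |

Thus the sensors of [1] can be improved by a factor of order $\sqrt p$ without memory, and by no more. Memory changes the order only once $m$ exceeds a quantity of order $p^{-2}\log p$.

The lower bounds adapt three classical ideas. The first is the entropy balance relating Shannon and Fisher information in filtering, due to Mayer-Wolf and Zakai [9]. The second is the use of path shifts in estimation bounds, as in Bobrovsky and Zakai [10], here combined with Le Cam's two-point method [11]. The third is the Calderón–Zygmund stopping argument [12]. The new ingredient is a packing inequality (Claim 3) that limits the sensitivity of an arbitrary sensor at all time scales.

Section II sets up the problem, and Section III derives the trade-off. Section IV applies it to zero-delay source coding, and Section V concludes. The Appendix proves the lower bounds.

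*Notation:* Logarithms are natural. We write $h$ for differential entropy, and $J(S)=\int\|\nabla\pi\|^2/\pi$ for the Fisher information of a random vector $S$ with density $\pi$. Conditional versions are averaged over the condition. Constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on the data $(A,B,D)$ introduced below. We use three standard facts.

* **(F1)** [11, Sec. 2.4] For probability densities $u,v$, the *affinity* is $\langle\sqrt u,\sqrt v\rangle=1-\frac12\|\sqrt u-\sqrt v\|^2$, computed in $L^2$. The squared distance $\|\sqrt u-\sqrt v\|^2$ is at most the relative entropy and is subadditive over product measures. Also, $\int\min(u,v)\ge\frac12\langle\sqrt u,\sqrt v\rangle^2$.
* **(F2)** (De Bruijn's identity [13] and monotonicity of $J$.) Let $S$ have finite variance and entropy, and let $G$ be an independent standard Gaussian vector. For $u>0$,
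$$\tfrac u2J(S+\sqrt u\,G)\le h(S+\sqrt u\,G)-h(S)\le\tfrac u2J(S).$$
* **(F3)** (Cameron–Martin [14].) Shifting a Gaussian process by a path of Cameron–Martin norm $\lambda$ gives an equivalent law. Its density $\varrho$ satisfies $\mathbb E\varrho^2=e^{\lambda^2}$, and $\log\varrho\sim\mathcal N(\lambda^2/2,\lambda^2)$ under the shifted law.

## II. Problem Formulation

The source is
$$dX_t=AX_t\,dt+B\,dW_t,\qquad X_0=0, \tag{1}$$
where $W$ is an $n$-dimensional standard Wiener process. The matrix $A$ is arbitrary, and $B$ is nonsingular throughout.

### A. Sensors with finite memory

A *sensor* assigns to each bounded interval $(s,t]\subset(0,\infty)$ an output $Y_{(s,t]}$ in a standard Borel space. For $s<t<u$, the output $Y_{(s,u]}$ and the pair $(Y_{(s,t]},Y_{(t,u]})$ generate the same $\sigma$-algebra. The sensor has *memory* $m\ge0$ if, conditionally on the whole path $X$:

1. outputs on disjoint intervals are independent; and
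2. the law of $Y_{(s,t]}$ depends only on the restriction of $X$ to $[s-m,t]\cap[0,\infty)$.

A sensor with memory $0$ is *memoryless*. Examples are noisy or quantized samples at fixed times, and the increments of the linear channel
$$dY_t=CX_t\,dt+dV_t \tag{2}$$
of [1], where $V$ is an independent Wiener process.

A further example is a *time-invariant Gaussian–Poisson sensor*. It consists of a channel $dY_t=g(X_t)\,dt+dV_t$ of any finite dimension and finitely many conditionally independent Poisson counters with intensities $\mu_l(X_t)$. The functions $g$ and $\mu_l\ge0$ are measurable and locally bounded.

### B. Mutual information and distortion

The *rate* of a sensor is $\limsup_{T\to\infty}\frac1TI(X;Y_{(0,T]})$. For (2), this equals the information rate between the source and its Kalman–Bucy estimate [1]. We charge for the output because otherwise a perfect sensor could leave all compression to an estimator with unlimited memory.

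A causal estimator is a jointly measurable process $\hat X$ such that $\hat X_t$ is a function of $Y_{(0,t]}$. For $D>0$ and $2\le p<\infty$ we require
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\|X_t-\hat X_t\|^p\,dt\le D^{p/2}. \tag{3}$$
For $p=\infty$, (3) means that $\|X_t-\hat X_t\|^2\le D$ almost surely for each $t$. Let $R_{m,p}(D)$ be the infimum of the rates of sensors with memory $m$ for which some causal estimator satisfies (3).

### C. The trade-off for linear sensors

We recall the following from [1, Sec. III]. If $(A,C)$ is detectable, the filtering error covariance of (2) converges to some $P\succ0$, and the rate is
$$\operatorname{Tr}(A)+\tfrac12\operatorname{Tr}(B^\top P^{-1}B). \tag{4}$$
Every $P\succ0$ with $AP+PA^\top+BB^\top\succeq0$ arises in this way.

The posterior is Gaussian, so by symmetry and convexity its mean minimizes the $p$-th error moment. A vector $G\sim\mathcal N(0,P)$ has $(\mathbb E\|G\|^p)^{2/p}\asymp p\|P\|$. Hence (3) forces $\|P\|\lesssim1/p$, and it is met by $P=(c/p)I_n$ for small $c$. By (4), the least rate in this class satisfies
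$$1+R^{\rm lin}_p(D)\asymp p. \tag{5}$$

## III. Main Result

We first construct sensors that improve on (5). Fix a smooth function $w$ with $\int w^2=1$, supported in the ball of radius $\frac12e^{-\|A\|}\sqrt D$. Let $N_1,N_2,\dots$ be independent noises with density $w^2$. The *sampler* with period $\tau\le1$ emits
$$U_k=X_{k\tau}+N_k$$
at time $k\tau$. It is memoryless. We put $U_0=N_0=0$.

**Lemma 1.** *The sampler has rate $O(\tau^{-1/2})$.*

*Proof.* Let $\delta=c\sqrt\tau$, with $c$ so small that $P=\delta I_n$ is admissible in (4). Let $\tilde Y$ be the output up to time $L\tau$ of the corresponding linear sensor, run with independent noise. Let $G_k$ be its filtering error at time $k\tau$. Then
$$
\begin{aligned}
I(X;U_1,\dots,U_L)&\le I(X;\tilde Y)+I(X;U_1,\dots,U_L\mid\tilde Y)\\
&\le I(X;\tilde Y)+\sum_{k=1}^L\big[h(N_k+G_k)-h(N_k)\big].
\end{aligned}
$$
For large $k$, $G_k$ is Gaussian with covariance at most $2\delta I_n$. Adding independent noise increases entropy, so (F2) bounds the bracket by $\delta J(N_1)=4\delta\int\|\nabla w\|^2$. By (4), the rate is $O(1/\delta+\delta/\tau)=O(\tau^{-1/2})$. ∎

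**Lemma 2.** *We have $R_{0,p}(D)\lesssim\sqrt p$ for $2\le p<\infty$, and $R_{m,\infty}(D)\lesssim(m^{-1}\log m^{-1})^{1/4}$ for $0<m\le1/2$.*

*Proof.* For $s=k\tau\le t<s+\tau$,
$$X_t=e^{A(t-s)}U_k-e^{A(t-s)}N_k+\zeta_t, \tag{6}$$
where integration by parts gives
$$\zeta_t=B(W_t-W_s)+\int_s^tAe^{A(t-u)}B(W_u-W_s)\,du. \tag{7}$$
The second term of (6) has norm at most $\sqrt D/2$, and $(\mathbb E\|\zeta_t\|^p)^{1/p}\lesssim\sqrt{p\tau}$. So $\hat X_t=e^{A(t-s)}U_k$ satisfies (3) when $\tau=c/p$ with $c$ small. Lemma 1 gives the first bound.

For the second bound we may assume that $m$ is below a small constant, since $R_{m,\infty}$ is nonincreasing in $m$. We supplement the sampler with reports of unusually large increments, using dyadic chaining. Put
$$\theta=2\sqrt{m\log(1/m)},\qquad\theta_i=2^{-i/4}\theta\quad(i\ge0).$$
Consider the intervals of the grid $2^{-i}m\mathbb Z$, which we call level $i$. At the end of each, and for each coordinate, the sensor emits the increment of $W$ over that interval, divided by $\theta_i$ and rounded toward zero. By (1), this integer is a function of the last $m$ seconds of $X$.

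If $G\sim\mathcal N(0,1)$ and $z\ge1$, the rounded value of $G/z$ has entropy $O(e^{-z^2/4})$. This follows from the Gaussian tail bound and the inequalities $-u\log u\le\sqrt u$ and $-(1-u)\log(1-u)\le u$. At level $i$ we have $z^2=4\cdot2^{i/2}\log(1/m)$. The reports therefore add at most
$$O\Big(\sum_{i\ge0}\frac{2^i}{m}\,m^{2^{i/2}}\Big)=O(1)$$
to the rate.

Up to its endpoints, an interval $(s,u]$ of length at most $\tau$ is a disjoint union of at most $\tau/m$ intervals of level $0$ and at most two of each other level. Since $W$ is continuous, the reports received by time $u$ determine $W_u-W_s$ to within $O(\theta\tau/m+\theta)$. Through (7), the reports received by time $t$ determine $\zeta_t$ to the same order.

This error is at most $\sqrt D/2$ if $\tau=c\sqrt{m/\log(1/m)}$ and $c,m$ are small. Then (6) gives an estimator with error at most $\sqrt D$ at all times, and Lemma 1 bounds the rate. ∎

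The converse is a bound on the probability of a large error.

**Lemma 3.** *There is $c_0=c_0(A,B,D)>0$ with the following property. Let a sensor have rate $R<\infty$, and put $M=4(R+1)$. Let $\hat X$ be any estimator based on its entire output, past and future, and put*
$$\varepsilon=\liminf_{T\to\infty}\frac1T\int_0^T\mathbb P\big(\|X_t-\hat X_t\|\ge2\sqrt D\big)\,dt.$$

*(i) If the sensor has memory $m$ and $mM^4\le c_0\log M$, then $\varepsilon\ge e^{-O(M^2)}$.*

*(ii) If $n=1$, $A\le0$, and the sensor is time-invariant Gaussian–Poisson, then $\varepsilon\ge e^{-O(M)}$.*

The proof is in the Appendix. Informally, a sensor of rate $M$ typically needs a time of order at least $M^{-2}$ to notice a unit displacement. The source makes a unit excursion within that time with probability $e^{-O(M^2)}$. Its speed, of order $M^2$, is hidden by the fluctuations in a window of length $m$ when $mM^4$ is a small multiple of $\log M$.

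The upper and lower bounds match.

**Theorem 1.** *Let $B$ be nonsingular and $D>0$. Uniformly in $p\in[2,\infty]$ and $m\in[0,1/2]$,*
$$1+R_{m,p}(D)\asymp\min\Big\{\sqrt p,\ \Big(\frac1m\log\frac1m\Big)^{1/4}\Big\},$$
*where the second entry is $\infty$ for $m=0$. In particular, $R_{0,\infty}(D)=\infty$. The same holds if noncausal estimators are allowed.*

*Proof.* The upper bound follows from Lemma 2, since $R_{m,p}\le\min\{R_{0,p},R_{m,\infty}\}$.

For the lower bound, take a sensor of finite rate and an estimator satisfying (3). Markov's inequality gives $\varepsilon\le2^{-p}$. If $mM^4\le c_0\log M$, Lemma 3(i) yields $p\lesssim M^2$. Otherwise $m>0$ and $M^4>c_0m^{-1}\log M\ge c_0/m$. Taking logarithms gives $\log(1/m)\lesssim\log M$, and hence $M^4\gtrsim m^{-1}\log(1/m)$. ∎

The next theorem shows that nonlinearity alone does not produce this gain.

**Theorem 2.** *Let $n=1$, $A\le0$, $B\neq0$ and $D>0$. For $2\le p<\infty$, the infimum $R^{\rm GP}_p(D)$ of the rates of time-invariant Gaussian–Poisson sensors achieving (3) satisfies $1+R_p^{\rm GP}(D)\asymp p$.*

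*Proof.* The class contains (2), so (5) gives the upper bound. Lemma 3(ii) and $\varepsilon\le2^{-p}$ give the lower bound. ∎

## IV. Application

The zero-delay source codes of [1] emit a discrete codeword $q_k$ at each time $k\tau$. The example given there applies a uniform scalar quantizer to each coordinate of $X_{k\tau}$. Call an encoder *memoryless* if $q_k$ is a function of $k$ and $X_{k\tau}$. Its *entropy rate* is $\limsup_L H(q_1,\dots,q_L)/(L\tau)$. This is at most the rate used in [1], which sums the marginal entropies.

**Corollary 1.** *Let $B$ be nonsingular and $2\le p<\infty$. For every sampling period, a memoryless encoder achieving (3) has entropy rate $\bar H$ with $1+\bar H\gtrsim\sqrt p$. If $A=0$, uniform scalar quantizers achieve (3) with $\bar H\lesssim\sqrt p$.*

*Proof.* A memoryless encoder is a memoryless sensor of rate $\bar H$, so Theorem 1 gives the first assertion.

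Let $A=0$. Use the step $\Delta=\frac12\sqrt{D/n}$ and a power of two $\tau\asymp1/p$, small enough that (3) holds as in Lemma 2. We bound the entropy for one coordinate $x$ on a unit interval $[i,i+1]$, $i\ge1$.

Flag a closed dyadic subinterval of length $\ell\ge\tau$ if $x$ visits $\Delta\mathbb Z$ during it. This has probability $O(\sqrt\ell)$, because $x_s$ modulo $\Delta$ has a bounded density for $s\ge1$. The expected number of flags is therefore $\sum_\ell O(\ell^{-1/2})=O(\tau^{-1/2})$.

The flags form a tree, which is described by one bit plus at most two bits per flag. The quantizer index can change only on flagged intervals of length $\tau$. On each of these, a signed unary code describes the change in at most $3+|x_{s+\tau}-x_s|/\Delta$ bits. Altogether we obtain a prefix-free description of all index changes with expected length $O(\tau^{-1/2})=O(\sqrt p)$, which bounds their entropy. ∎

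## V. Conclusion

For Gauss–Markov sources with nonsingular noise, we determined the order of the least information rate as a function of the error moment and the sensor memory. Memoryless sensors reduce the rate of the linear design from order $p$ to order $\sqrt p$, and any fixed positive memory makes it bounded in $p$. These estimates hold up to constants, so they do not bear on the exact equality conjectured in [1] for $p=2$. We leave open the sharp constants, the case of singular $B$, and a vector version of Theorem 2.

## Appendix

### A. Reduction to a scalar problem

Multiplying $X$ and $\hat X$ by $B^{-1}$, and replacing $A$ by $B^{-1}AB$ and $D$ by $\|B^{-1}\|^2D$, we may assume $B=I_n$.

Fix an *epoch* $[i,i+1]$ with $i$ an integer, and relabel it as $[0,1]$. The squared Cameron–Martin norm for $X$ is $\int\|\dot x-Ax\|^2dt$. Consider paths $x=\rho e_1$, where $e_1$ is the first unit vector and the scalar function $\rho$ vanishes outside the epoch. For these paths the cross term is a total derivative, so the squared norm is $\int(\dot\rho^2+\kappa^2\rho^2)\,dt$ with $\kappa=\|Ae_1\|$.

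Projection onto this closed subspace and its orthogonal complement gives
$$X=\bar X+\xi e_1,$$
where $\bar X$ and $\xi$ are independent Gaussian processes and are functions of $X$. The process $\xi$ vanishes outside the epoch. Its covariance is the Dirichlet Green's function of $-\partial_t^2+\kappa^2$:
$$\mathbb E\xi_s\xi_t=\frac{\sinh(\kappa s)\sinh(\kappa(1-t))}{\kappa\sinh\kappa},\qquad 0\le s\le t\le1.$$
Put $\varphi(t)=\sinh(\kappa(1-t))/\sinh\kappa$, taking limits if $\kappa=0$. Comparing covariances gives $\xi_t=\varphi(t)\beta_t$ for $t<1$. Here $\beta_0=0$, and $\beta$ has independent centered Gaussian increments of variance $\varphi(t)^{-2}dt$. On $[0,3/4]$ we have $1\le\varphi^{-2}\lesssim1$.

Let $M_i$ be the mutual information between $\beta$ and the output of the epoch, under the conditional law given $\bar X$. Given $\bar X$, the earlier output is independent of both. Hence, in the original time labels,
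$$\sum_{i<L}\mathbb EM_i\le\sum_{i<L}I(X;Y_{(i,i+1]}\mid Y_{(0,i]})=I(X;Y_{(0,L]})\le(R+1)L$$
for large $L$. So the average over $i<L$ of $\mathbb P(M_i>M)$ is at most $1/4$.

Call a realization of $\bar X$ *good* if $M_i\le M$. In case (ii), also require $\sup_{0\le t\le1}|\bar X_t-\bar X_0|\le K_0$. Since $A\le0$ there, the oscillations of $X$ over the epochs form a tight family. A constant $K_0$ therefore makes this extra condition fail with probability at most $1/4$. In both cases, good realizations have average probability at least $1/2$.

**From now on we condition on a good realization of $\bar X$**, outside a null set. Put
$$Q_0=(\tfrac58,\tfrac34],\qquad d=\frac{2\sqrt D}{\varphi(3/4)},\qquad\hat\beta_t=\frac{e_1^\top(\hat X_t-\bar X_t)}{\varphi(t)}.$$
For $t\in Q_0$, the event $|\beta_t-\hat\beta_t|\ge d$ implies $\|X_t-\hat X_t\|\ge2\sqrt D$. It is thus enough to prove the bounds of Lemma 3 for
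$$\varepsilon_0=\int_{Q_0}\mathbb P(|\beta_t-\hat\beta_t|\ge d)\,dt.$$
Fix a constant $K_1$ such that $\Omega_0=\{\sup_{t\le3/4}|\beta_t|\le K_1\}$ has probability at least $1/2$.

Suppose the sensor has memory $m$, a power of two with $m\le1/8$. A *cell* is a dyadic subinterval $Q=(s,t]$ of $Q_0$ with $|Q|\ge m$. A *block* is a cell of length $m$.

Let $\nu_Q$ be the law of $Y_Q$. Since $I(\beta;Y_Q)\le M$, the conditional law of $Y_Q$ given $\beta$ almost surely has a density with respect to $\nu_Q$. Denote its square root by $\Phi_Q(\beta)$. This is a unit vector in $L^2(\nu_Q)$ that depends only on $\beta$ restricted to $[s-m,t]$. By (F3), almost sure statements about $\beta$ also hold for the shifted paths used below.

Let $Q_*$ be a cell of length $\tau\ge4m$. A *bump* on $Q_*$ is a Lipschitz function $r$ with $0\le r\le2d$ that equals $2d$ on the second quarter of $Q_*$ and vanishes outside its first three quarters.

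**Claim 1.** *For a bump $r$, let $\alpha=\mathbb E\langle\Phi_{Q_*}(\beta),\Phi_{Q_*}(\beta+r)\rangle$. Then*
$$\varepsilon_0\ge\frac{\tau}{64}\,\alpha^4\exp\Big(-\int\dot r^2dt\Big).$$

*Proof.* Fix $t$ in the second quarter, and let $\epsilon(x)$ be the probability that $|x_t-\hat\beta_t|\ge d$ given the path $\beta=x$. Every number is at distance at least $d$ from $x_t$ or from $x_t+2d$. Since $m\le\tau/4$, the output outside $Q_*$ has the same conditional law for $x$ and $x+r$. Thus (F1) gives
$$\epsilon(x)+\epsilon(x+r)\ge\tfrac12\langle\Phi_{Q_*}(x),\Phi_{Q_*}(x+r)\rangle^2 .$$
The shift $r$ has squared Cameron–Martin norm $\lambda^2=\int\varphi^2\dot r^2\le\int\dot r^2$. Taking expectations and using Jensen's inequality, (F3) and Cauchy–Schwarz, we get
$$\tfrac12\alpha^2\le2e^{\lambda^2/2}\sqrt{\mathbb E\epsilon(\beta)}.$$
Square this and integrate over $t$. ∎

### B. A packing inequality

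Let $K$ be a constant depending only on $(A,B,D)$, to be chosen in Appendices C and D. For a cell $Q=(s,t]$, put $\sigma=s-m$ and $\Delta_Q=(\beta_u-\beta_\sigma)_{\sigma\le u\le t}$. Write $\Phi_Q(\beta)=\Phi_Q(\beta_\sigma,\Delta_Q)$. The density $\gamma$ of $\beta_\sigma$ is at most $1$, and is bounded below by a positive constant on $[-K,K]$.

Let $f_Q(x)=\mathbb E\Phi_Q(x,\Delta_Q)$, and let $\phi_Q$ be the average of $f_Q$ over $[-K,K]$. Define
$$a(Q)=\int_{-K}^K\mathbb E\|\Phi_Q(x,\Delta_Q)-\phi_Q\|^2dx,\qquad b(Q)=\int_{-K}^K\mathbb E\|\Phi_Q(x,\Delta_Q)-f_Q(x)\|^2dx.$$
Here $a(Q)$ measures the total sensitivity of the output, and $b(Q)$ its sensitivity to increments. By orthogonality,
$$a(Q)=b(Q)+\int_{-K}^K\|f_Q(x)-\phi_Q\|^2dx. \tag{8}$$

**Claim 2.** *Let $Z$ be a random element such that the conditional density $\pi(\cdot|Z)$ of $\beta_\sigma$ is the convolution of a probability measure with a fixed nondegenerate Gaussian. For any bounded $L^2(\nu_Q)$-valued function $\chi$,*
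$$\int_{-K}^K\|f_Q-\phi_Q\|^2dx\lesssim\big(1+J(\beta_\sigma|Z)\big)\,\mathbb E\|f_Q(\beta_\sigma)-\chi(Z)\|^2 .$$

*Proof.* Write $f=f_Q$ and $L(x,z)=\pi(x|z)/\gamma(x)$, so that $\mathbb EL(x,Z)=1$. With expectations over $Z$ only, define
$$\tilde f(x)=\mathbb E[\chi L],\qquad\eta(x)=\mathbb E\big[\|f(x)-\chi\|^2L\big],\qquad j(x)=\mathbb E\big[(\partial_xL)^2/L\big].$$
Then $\int\gamma\eta=\mathbb E\|f(\beta_\sigma)-\chi(Z)\|^2$ and $\int\gamma j\le2J(\beta_\sigma|Z)+2J(\beta_\sigma)$. Jensen's inequality gives $\|f-\tilde f\|^2\le\eta$.

The Gaussian convolution justifies differentiation under the expectation. In particular $\mathbb E\partial_xL=0$, so
$$\|\tilde f'(x)\|=\big\|\mathbb E[(\chi-f(x))\,\partial_xL]\big\|\le\sqrt{\eta(x)j(x)}.$$
Consequently $\|\tilde f(x)-\tilde f(0)\|^2\le\int_{-K}^K\eta\cdot\int_{-K}^Kj$ for $|x|\le K$. Since $\gamma$ is bounded below on $[-K,K]$, the claim follows with $\tilde f(0)$ in place of $\phi_Q$. The average $\phi_Q$ minimizes the left side. ∎

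For a cell $Q=(s,t]$, put $Q^+=(s-2|Q|,t]$, which lies in $(3/8,3/4]$. A family of cells is *separated* if the intervals $Q^+$ are disjoint.

**Claim 3.** *Every separated family satisfies*
$$\sum_Qb(Q)\lesssim M,\qquad\sum_Q\sqrt{a(Q)\,|Q|}\lesssim M .$$

*Proof.* List the cells from left to right as $Q_k=(s_k,t_k]$, $1\le k\le N$. Put $\sigma_k=s_k-m$ and $u_k=\sigma_k-|Q_k|$, so that $u_k\ge t_{k-1}$. Define
$$Z_k=(Y_{Q_1},\dots,Y_{Q_{k-1}}),\qquad i_k=I(\beta;Y_{Q_k}\mid Z_k).$$
The chain rule gives $\sum_ki_k\le M$. The increments of $\beta$ after $u_k$ are independent of the pair formed by $Z_k$ and the path up to $u_k$.

Let $\chi(Z_k)$ be the square root of the conditional density of $Y_{Q_k}$ given $Z_k$, with respect to $\nu_{Q_k}$. Given $\beta$, the variables $Y_{Q_k}$ and $Z_k$ are independent. Hence (F1) and orthogonality give
$$
\begin{aligned}
i_k&\ge\mathbb E\|\Phi_{Q_k}(\beta)-\chi(Z_k)\|^2\\
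&=\mathbb E\|\Phi_{Q_k}(\beta)-f_{Q_k}(\beta_{\sigma_k})\|^2+\mathbb E\|f_{Q_k}(\beta_{\sigma_k})-\chi(Z_k)\|^2 .
\end{aligned}
$$
The first term shows that $b(Q_k)\lesssim i_k$, which proves the first assertion. Using the second term in Claim 2 and (8), we obtain
$$a(Q_k)\lesssim i_k\big(1+J(\beta_{\sigma_k}|Z_k)\big). \tag{9}$$

Next put $g_k=h(\beta_{\sigma_k}|Z_k)-h(\beta_{u_k}|Z_k)$. These entropies are finite because $I(\beta;Z_k)\le M$. The increment over $[u_k,\sigma_k]$ has variance at least $|Q_k|$, so (F2) gives
$$|Q_k|\,J(\beta_{\sigma_k}|Z_k)\le2g_k. \tag{10}$$
Moreover,
$$h(\beta_{u_{k+1}}|Z_{k+1})\ge h(\beta_{u_{k+1}}|Z_k)-i_k\ge h(\beta_{\sigma_k}|Z_k)-i_k .$$
The sum of the $g_k$ therefore telescopes:
$$\sum_kg_k\le h(\beta_{\sigma_N})-h(\beta_{u_1})+\sum_ki_k\lesssim M.$$
By (9) and (10), $a(Q_k)|Q_k|\lesssim i_k(|Q_k|+g_k)$. The second assertion follows from Cauchy–Schwarz. ∎

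### C. Proof of Lemma 3(i)

Enlarge $m$ to a positive power of two with $mM^4\le2c_0\log M$, and take $K=K_1+2d$. We choose $c_0$ last, and the implied constants below do not depend on it.

*Step 1: locating the sensitive times.* Call a cell *heavy* if $a(Q)>\Lambda|Q|$, and *light* otherwise. Apply Vitali's covering lemma to the intervals $Q^+$ of the heavy cells. It gives a separated family of heavy cells whose total length is at least $1/9$ of the measure of the union of all heavy cells. A heavy cell satisfies $|Q|\le\sqrt{a(Q)|Q|/\Lambda}$. By Claim 3, the union thus has measure $O(M/\sqrt\Lambda)$. Choose $\Lambda\asymp M^2$ so that this measure is at most $|Q_0|/96$.

In particular, $Q_0$ is light. Each maximal heavy cell then has a dyadic parent, which is light. Call the maximal members of this family of parents *frozen*. Frozen cells are disjoint and light, and every block outside them is light.

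Let $F$ be the union of the intervals $(s-m,t]$ over the frozen cells $(s,t]$. Passing to parents and extending by $m$ each at most double the total length. Hence $|F|\le|Q_0|/24$.

*Step 2: choosing the bump.* Let $\tau$ be a power of two with $4m\le\tau\le1/8$. The blocks split into three separated families, so the sum of $b(Q)$ over all blocks is $O(M)$. By two applications of Markov's inequality, each excluding at most a third of the cells of length $\tau$, one such cell $Q_*$ satisfies
$$|F\cap Q_*|\le\tau/8,\qquad\sum_{\text{blocks }Q\subset Q_*}b(Q)\lesssim M\tau. \tag{11}$$
No frozen cell contains $Q_*$. So $Q_*$ is partitioned into frozen cells and light blocks.

Let $r$ rise at constant speed from $0$ to $2d$ on the part of the first quarter of $Q_*$ outside $F$. Let it fall back in the same way in the third quarter, and put $\dot r=0$ elsewhere. By (11), $r$ is a bump with
$$|\dot r|\le16d/\tau,\qquad\int\dot r^2dt\lesssim1/\tau. \tag{12}$$

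*Step 3: comparing the outputs.* Let $Q$ belong to the partition, and put $\ell_Q=(r_u-r_\sigma)_{\sigma\le u\le t}$. On $\Omega_0$, both $\beta_\sigma$ and $\beta_\sigma+r_\sigma$ lie in $[-K,K]$. Their densities are at most $1$, and they are independent of $\Delta_Q$. Therefore $\mathbb E[\|\Phi_Q(\beta)-\phi_Q\|^2;\Omega_0]\le a(Q)$, and
$$\mathbb E\big[\|\Phi_Q(\beta+r)-\phi_Q\|^2;\Omega_0\big]\le\int_{-K}^K\mathbb E\|\Phi_Q(x,\Delta_Q+\ell_Q)-\phi_Q\|^2dx. \tag{13}$$
If $Q$ is frozen, then $\ell_Q=0$ and the right side is $a(Q)$.

If $Q$ is a block, then $\ell_Q$ has squared Cameron–Martin norm at most $\lambda^2:=2m(16d/\tau)^2$. Suppose that $\lambda^2\le\log M$, and put
$$y=\frac{(\log M)^2}{8\lambda^2}.$$
Let $\varrho$ be the density of the law of $\Delta_Q+\ell_Q$ with respect to that of $\Delta_Q$. By (F3), the event $\varrho>M$ has probability at most $e^{-y}$ under the shifted law. Since $\|\Phi_Q-f_Q\|\le2$,
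$$\int_{-K}^K\mathbb E\|\Phi_Q(x,\Delta_Q+\ell_Q)-f_Q(x)\|^2dx\le Mb(Q)+8Ke^{-y}.$$
With (8), this bounds (13) by $2a(Q)+2Mb(Q)+16Ke^{-y}$.

All cells of the partition are light, and there are at most $\tau/m$ of them. Subadditivity in (F1) and (11) now give
$$\mathbb E\big[\|\Phi_{Q_*}(\beta+r)-\Phi_{Q_*}(\beta)\|^2;\Omega_0\big]\le c_1\Big(M^2\tau+\frac\tau me^{-y}\Big) \tag{14}$$
for a constant $c_1=c_1(A,B,D)\ge1$.

*Step 4: choosing the parameters.* Let $\tau$ be the largest power of two with $c_1M^2\tau\le1/4$. Then $\tau\asymp M^{-2}$ and $\lambda^2\asymp mM^4\le2c_0\log M$. For small $c_0$, the conditions $4m\le\tau\le1/8$ and $\lambda^2\le\log M$ hold.

We also have $y\gtrsim c_0^{-1}\log M$ and $\tau/m\asymp M^2/\lambda^2\lesssim M^2y$. Hence
$$\frac\tau me^{-y}\lesssim M^2e^{-y/2}\le M^{2-c_2/c_0}$$
for a constant $c_2>0$. Since $M\ge4$, a small enough $c_0$ makes the right side of (14) at most $1/2$.

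It follows that $\alpha\ge\mathbb P(\Omega_0)-1/4\ge1/4$. Claim 1 and (12) give $\varepsilon_0\ge e^{-O(M^2)}$. ∎

### D. Proof of Lemma 3(ii)

Put $\Psi=(g/2,\sqrt{\mu_1},\sqrt{\mu_2},\dots)$. By the Gaussian and Poisson likelihood formulas, the output laws on $Q$ for two source paths $z,z'$ have affinity
$$\exp\Big(-\frac12\int_Q\|\Psi(z_t)-\Psi(z'_t)\|^2dt\Big). \tag{15}$$
Put
$$K_2=K_0+K_1+2d,\qquad\Xi=[\bar X_0-K_2,\bar X_0+K_2],\qquad K=1+\frac{K_0+K_2}{\varphi(3/4)}.$$
Let $\bar\Psi$ be the average of $\Psi$ over $\Xi$. We first show that
$$\int_\Xi\|\Psi(z)-\bar\Psi\|^2dz\lesssim M^2. \tag{16}$$

The sensor is memoryless, so we may take $m$ to be an arbitrarily small power of two. Claim 3, applied to every third block, gives a block $Q$ with $a(Q)\lesssim M^2m$. Thus
$$\int_{-K}^K\!\int_{-K}^K\mathbb E\|\Phi_Q(x,\Delta_Q)-\Phi_Q(x',\Delta_Q)\|^2dx\,dx'\le8Ka(Q)\lesssim M^2m. \tag{17}$$

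The source path corresponding to $x$ is $z_t=\bar X_t+\varphi(t)(x+\Delta_Q(t))$. For small $m$, the event $\sup_t|\Delta_Q(t)|\le1$ has probability at least $1/2$. On this event, local boundedness of $\Psi$ makes the integral in (15) at most $2$ for all $x,x'\in[-K,K]$, again for small $m$. The squared distance in (17) is then at least half that integral, because $2(1-e^{-u/2})\ge u/2$ for $0\le u\le2$.

On the same event, the map $x\mapsto z_t$ has slope at most $1$ and sends $[-K,K]$ onto an interval containing $\Xi$. The left side of (17) is therefore at least
$$\frac m4\int_\Xi\int_\Xi\|\Psi(z)-\Psi(z')\|^2dz\,dz'=\frac m2|\Xi|\int_\Xi\|\Psi-\bar\Psi\|^2dz.$$
This proves (16).

Now take a cell $Q_*$ of length $\tau\asymp1/M$, with $m\le\tau/4$. Let $r$ be the bump that is linear on each quarter, so that $\int\dot r^2\lesssim M$. For $t\in Q_*$, both $X_t$ and $X_t+\varphi(t)r_t$ have densities bounded by a constant, and both lie in $\Xi$ on $\Omega_0$. By (16),
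$$\mathbb E\Big[\int_{Q_*}\|\Psi(X_t)-\Psi(X_t+\varphi(t)r_t)\|^2dt\ \Big|\ \Omega_0\Big]\lesssim M^2\tau\lesssim M.$$
Jensen's inequality and (15) give $\alpha\ge\frac12e^{-O(M)}$. Claim 1 then gives $\varepsilon_0\ge e^{-O(M)}$. ∎
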